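# A DIRECT PROOF OF A CONVERGENCE THEOREM FOR A GENERAL SYSTEM OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Kang, Kwun and Qin on the strong convergence of an iteration for a system of variational inequalities and a strict pseudo-contraction in a uniformly convex and 2-uniformly smooth Banach space. The limit is obtained by minimizing the upper limit of weighted means of the squared distances to the iterates. The proof needs neither Reich's theorem on the implicit path nor the lemmas of Suzuki, Maingé and Bruck, and it constructs the sunny nonexpansive retraction that describes the limit.

*Mathematics Subject Classification:* 47H09, 47J25, 49J40.

*Key words and phrases:* Halpern iteration, asymptotic center, weighted mean, sunny nonexpansive retraction, variational inequality.

## 1. Introduction

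Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. For $\alpha>0$, a mapping $A:C\to E$ is called *$\alpha$-inverse-strongly accretive* if

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

A mapping $T:C\to C$ is a *strict pseudo-contraction* with constant $\kappa\in(0,1)$ if $I-T$ is $\kappa$-inverse-strongly accretive. A mapping is *nonexpansive* if it is 1-Lipschitz. We write $F(T)$ for the fixed point set of $T$.

Given $A,B:C\to E$ and $\lambda,\mu>0$, the *general system of variational inequalities* asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

Ceng, Wang and Yao [4] treated (1.1) in Hilbert spaces by an iteration of Halpern's type [7]. In 2010, Kang, Kwun and Qin obtained the following result in Banach spaces. The constant $K$ and sunny retractions are recalled in Section 2.

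**Theorem 1.1** ([8, Theorem 3.1]). *Let $E$ be uniformly convex and 2-uniformly smooth with smoothness constant $K$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a nonempty closed convex set $C$. Let $A,B:C\to E$ be $\alpha$- and $\beta$-inverse-strongly accretive, respectively, and let $T:C\to C$ be a strict pseudo-contraction with constant $\kappa$. For*

$$0<\lambda\le\alpha/K^2,\qquad 0<\mu\le\beta/K^2,\qquad 0<a<\min\{1,\kappa/K^2\},$$

*put $S=(1-a)I+aT$ and $G=Q_C(I-\lambda A)Q_C(I-\mu B)$, and assume that $F:=F(T)\cap F(G)\ne\emptyset$. Define*

$$\begin{cases}x_1=u\in C,\\ y_n=Q_C(x_n-\mu Bx_n),\\ z_n=Q_C(y_n-\lambda Ay_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)z_n],\end{cases}\tag{1.2}$$

*where $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy*

(C1) $\alpha_n+\beta_n+\gamma_n=1$;

(C2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

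(C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(C4) $\delta_n\to\delta\in(0,1)$.

*Then $\{x_n\}$ converges strongly to $\bar x=Q_Fu$, where $Q_F$ is the sunny nonexpansive retraction of $C$ onto $F$. With $\bar y=Q_C(\bar x-\mu B\bar x)$, the pair $(\bar x,\bar y)$ solves* (1.1).

In [8], the letter $\lambda$ also denotes $\kappa$. We do not require the two numbers to be equal.

The proof in [8] has five stages:

1. Suzuki's lemma [16] gives $x_{n+1}-x_n\to0$.
2. Bruck's lemma [2] merges $S$ and $G$ into one mapping $W$.
3. Reich's theorem [13] gives the convergence of the path $w_t=tu+(1-t)Ww_t$ as $t\to0$.
4. A double limit in $n$ and $t$ compares $x_n$ with $w_t$.
5. Xu's lemma [19] on recursive inequalities gives convergence.

The reduction to the implicit path is the standard method for Halpern's iteration in Banach spaces; see Shioji and Takahashi [15] and, for averaged mappings, Chidume and Chidume [5] and Suzuki [17]. The closest alternative to [8] that we know is the approach through strongly nonexpansive mappings of Saejung [14] and Aoyama and Toyoda [1]. In [1], the first stage is replaced by an argument based on Maingé's subsequence lemma [10], and the other four remain. Reich's theorem itself needs a separate convergence proof. That of Morales [11], reproduced in [9, Section 3], minimizes an asymptotic radius, extracts a convergent subsequence, and then shows that all subsequential limits agree.

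In this paper, we prove Theorem 1.1 by a single minimization, applied to the iterates themselves. We average the numbers $\|x_{k+1}-z\|^2$ with the weights that the recursion (1.2) produces, and we minimize the upper limit of these averages over $z$. One inequality, (3.6) below, shows both that the minimum is zero and that the whole sequence converges to the minimizer. There is no auxiliary path to compare with, and we use no subsequences, weak topology or Banach limits. Apart from the standard properties of the norm recalled in Section 2, everything is proved here.

The minimizer is a weighted version of Edelstein's asymptotic center [6]. The idea of moving it toward $u$ comes from the proofs of Reich's theorem [13, 11]. Our contribution is the use of the weighted means, which lets this idea act directly on (1.2). We have not found that argument in the literature.

## 2. Preliminaries

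From now on, $E$ is uniformly convex and 2-uniformly smooth. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and it is odd and continuous. We use the two hypotheses on $E$ in their usual equivalent forms [18].

First, 2-uniform smoothness with constant $K$ means that

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2,\quad\forall x,y\in E.\tag{2.1}$$

Any $K>0$ satisfying (2.1) is allowed below. If $K$ is instead defined by $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2$, then (2.1) still holds, because $\|x-y\|^2\ge\|x\|^2-2\langle y,Jx\rangle$.

Second, uniform convexity means that for each $d>0$ there is a strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that

$$2\Big\|\frac{x+y}2\Big\|^2+g(\|x-y\|)\le\|x\|^2+\|y\|^2\quad\text{whenever }\|x\|,\|y\|\le d.\tag{2.2}$$

Let $\alpha_n\in[0,1]$ with $\sum_n\alpha_n=\infty$. We define the *weighted means* of a real sequence $\{b_k\}$ by

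$$M_0[b_k]=0,\qquad M_n[b_k]=(1-\alpha_n)M_{n-1}[b_k]+\alpha_nb_n.$$

Here $k$ is a dummy index, and $M_n[b_k]$ is a linear combination of $b_1,\dots,b_n$ with fixed nonnegative coefficients. The first lemma is the computation underlying Xu's lemma [19], stopped before the mean is estimated by $\limsup_n b_n$.

**Lemma 2.1.** *We have $M_n[1]\le1$ and $M_n[1]\to1$. If real sequences satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$ for all large $n$, then*

$$s_{n+1}\le M_n[b_k]+o(1).$$

*Proof.* For each $m$, the product $P_{m,n}=\prod_{j=m+1}^n(1-\alpha_j)$ tends to $0$ as $n\to\infty$, and $M_n[1]=1-P_{0,n}$. The differences $e_n=s_{n+1}-M_n[b_k]$ satisfy $e_n\le(1-\alpha_n)e_{n-1}$ for all $n$ beyond some $m$. Hence $e_n\le P_{m,n}e_m\to0$. $\square$

The remaining two lemmas are well known. They serve only to translate between Theorem 1.1 and a statement about nonexpansive mappings.

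**Lemma 2.2.** *If $A:C\to E$ is $\alpha$-inverse-strongly accretive and $0<\lambda\le\alpha/K^2$, then $I-\lambda A$ is nonexpansive.*

*Proof.* By (2.1),

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-2\lambda(\alpha-K^2\lambda)\|Ax-Ay\|^2,\tag{2.3}$$

and $\alpha-K^2\lambda\ge0$. $\square$

Let $\emptyset\ne Y\subset X\subset E$ with $X$ convex. A mapping $Q:X\to Y$ is a *retraction* if it fixes each point of $Y$. It is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $x\in X$, $t\ge0$ and $Qx+t(x-Qx)\in X$.

**Lemma 2.3** (Bruck [3], Reich [12]). *A mapping $Q:X\to Y$ is a sunny nonexpansive retraction if and only if, for each $x\in X$, the point $p=Qx$ satisfies*

$$\langle x-p,J(y-p)\rangle\le0,\quad\forall y\in Y.\tag{2.4}$$

*There is at most one such mapping.*

*Proof.* Let $Q$ be a sunny nonexpansive retraction, $p=Qx$, $y\in Y$ and $0<t<1$. Since $Q$ fixes $y$ and sends $p+t(x-p)$ to $p$,

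$$\|y-p\|^2\le\|y-p-t(x-p)\|^2\le\|y-p\|^2-2t\langle x-p,J(y-p)\rangle+2K^2t^2\|x-p\|^2.$$

Cancelling $\|y-p\|^2$, dividing by $t$ and letting $t\to0$ gives (2.4).

Conversely, suppose that $(x,p)$ and $(x',p')$ in $X\times Y$ both satisfy (2.4). Taking $y=p'$ and $y=p$, respectively, and adding, we get $\|p-p'\|^2\le\langle x-x',J(p-p')\rangle$. Thus $\|p-p'\|\le\|x-x'\|$. So (2.4) determines $p$ uniquely, and $Q$ is nonexpansive. It is a sunny retraction because (2.4) holds with $p=x$ when $x\in Y$, and is preserved when $x$ is replaced by $p+t(x-p)$ with $t\ge0$. $\square$

## 3. Main results

We now prove Theorem 1.1, including the existence of $Q_F$. The convergence of $\{\delta_n\}$ is not needed.

**Theorem 3.1.** *Assume the hypotheses of Theorem 1.1, with* (C4) *replaced by the weaker condition*

(C4′) $0<\liminf_n\delta_n\le\limsup_n\delta_n<1$.

*Then there is a unique sunny nonexpansive retraction $Q_F$ of $C$ onto $F$, and the sequence* (1.2) *converges strongly to $\bar x=Q_Fu$. With $\bar y=Q_C(\bar x-\mu B\bar x)$, the pair $(\bar x,\bar y)$ solves* (1.1).

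*Proof.* By Lemma 2.2, $S=I-a(I-T)$ and $G$ are nonexpansive self-mappings of $C$. Also $F=F(S)\cap F(G)$, and (1.2) is the convex combination

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\delta_nSx_n+\gamma_n(1-\delta_n)Gx_n.\tag{3.1}$$

By (C1)–(C3) and (C4′), there is $c>0$ such that the last three coefficients are at least $c$ for all large $n$.

Fix $q\in F$ and put $D=\{z\in C:\|z-q\|\le\|u-q\|\}$. This closed convex set contains $u$ and is invariant under $S$ and $G$, so it contains every $x_n$. Choose $d>\operatorname{diam}D$, and take $g$ as in (2.2).

**Step 1.** *The residuals $r_n=\max\{\|x_n-Sx_n\|,\|x_n-Gx_n\|\}$ satisfy $M_n[r_{k+1}]\to0$.*

For large $n$, choose $U\in\{S,G\}$ with $\|x_n-Ux_n\|=r_n$. In (3.1), move weight $c$ from each of $x_n$ and $Ux_n$ to their midpoint $m_n$. By (2.2), $2\|m_n-q\|^2\le2\|x_n-q\|^2-g(r_n)$. The convexity of $\|\cdot-q\|^2$ therefore gives

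$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_nd^2-c\,g(r_n).\tag{3.2}$$

Let $\varepsilon>0$. We claim that

$$c\,g(r_n)\ge\alpha_n\Big(\frac{r_{n+1}}\varepsilon-4\Big)\tag{3.3}$$

once $n$ is so large that $2d\alpha_n\le\varepsilon$ and $d\alpha_n/\varepsilon\le c\,g(\varepsilon)$. If $r_n\ge\varepsilon$, this follows from $r_{n+1}\le d$. If $r_n<\varepsilon$, the right side is nonpositive, because

$$r_{n+1}\le r_n+2\|x_{n+1}-x_n\|\le3r_n+2d\alpha_n\le4\varepsilon.$$

Inserting (3.3) into (3.2) and applying Lemma 2.1, we obtain

$$0\le M_n[d^2+4-r_{k+1}/\varepsilon]+o(1).$$

Hence $\limsup_nM_n[r_{k+1}]\le(d^2+4)\varepsilon$, and $\varepsilon$ is arbitrary.

**Step 2.** *For $z\in D$, put*

$$f_n(z)=M_n\big[\|x_{k+1}-z\|^2\big],\qquad f(z)=\limsup_{n\to\infty}f_n(z).$$

*Then $f$ has a unique minimizer $p$ on $D$, and $p\in F$.*

The function $f:D\to[0,d^2]$ is $2d$-Lipschitz. Apply (2.2) to $x_{k+1}-y$ and $x_{k+1}-z$, take means, and pass to the upper limit. This yields

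$$g(\|y-z\|)\le f(y)+f(z)-2f\Big(\frac{y+z}2\Big)\le f(y)+f(z)-2\inf_Df,\quad\forall y,z\in D.$$

So minimizing sequences are Cauchy, and $f$ has exactly one minimizer $p$.

For $U\in\{S,G\}$, we have $\|x_{k+1}-Up\|\le\|x_{k+1}-p\|+r_{k+1}$. Squaring and taking means gives

$$f_n(Up)\le f_n(p)+3d\,M_n[r_{k+1}].$$

By Step 1, $f(Up)\le f(p)$, and so $Up=p$.

**Step 3.** *The sequence $\{x_n\}$ converges strongly to $p$.*

Let $v\in F$. Subtracting $v$ in (3.1) and pairing with $J(x_{n+1}-v)$, we find

$$\|x_{n+1}-v\|^2\le\alpha_n\langle u-v,J(x_{n+1}-v)\rangle+(1-\alpha_n)\|x_n-v\|\,\|x_{n+1}-v\|.$$

Bound the product of the norms by half the sum of their squares and rearrange. The result is

$$\|x_{n+1}-v\|^2\le(1-\alpha_n)\|x_n-v\|^2+\alpha_nb_n(v),\tag{3.4}$$

where

$$b_n(v)=2\langle u-v,J(x_{n+1}-v)\rangle-\|x_{n+1}-v\|^2.$$

Fix $t\in(0,1)$ and put $p_t=p+t(u-p)\in D$. Inequality (2.1), with $x=x_{k+1}-p$ and $y=-t(u-p)$, gives

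$$\|x_{k+1}-p_t\|^2+t\,b_k(p)\le(1-t)\|x_{k+1}-p\|^2+2K^2d^2t^2.\tag{3.5}$$

By (3.4) and Lemma 2.1, $\|x_{n+1}-p\|^2\le M_n[b_k(p)]+o(1)$. Taking means in (3.5), we therefore get, as $n\to\infty$,

$$f_n(p_t)+t\|x_{n+1}-p\|^2\le(1-t)f_n(p)+2K^2d^2t^2+o(1).\tag{3.6}$$

Dropping the second term on the left and using the minimality of $p$, we have

$$f(p)\le f(p_t)\le(1-t)f(p)+2K^2d^2t^2.$$

Thus $f(p)\le2K^2d^2t$ for every $t\in(0,1)$, so $f(p)=0$. Dropping the first term of (3.6) instead now gives

$$\limsup_{n\to\infty}\|x_{n+1}-p\|^2\le2K^2d^2t,\quad\forall t\in(0,1).$$

Hence $x_n\to p$.

**Step 4.** *Identification of the limit.*

Let $v\in F$. Since $J$ is continuous,

$$b_n(v)\to b:=2\langle u-v,J(p-v)\rangle-\|p-v\|^2.$$

For any $\varepsilon>0$, we may replace $b_n(v)$ in (3.4) by $b+\varepsilon$ when $n$ is large. Lemma 2.1 then gives $\|p-v\|^2\le b+\varepsilon$. Thus $\|p-v\|^2\le b$, which is the same as

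$$\langle u-p,J(v-p)\rangle\le0,\quad\forall v\in F.$$

The point $u\in C$ was arbitrary. By Lemma 2.3, the mapping $u\mapsto p$ is the unique sunny nonexpansive retraction $Q_F$ of $C$ onto $F$.

Finally, $\bar x=p$ is fixed by $G$, so $\bar x=Q_C(\bar y-\lambda A\bar y)$ and $\bar y=Q_C(\bar x-\mu B\bar x)$. By Lemma 2.3 for $Q_C$, these two equations give the two inequalities of (1.1). $\square$

**Remark 3.1.** Inequality (3.4) is the last estimate of the proof in [8], except that we keep the term $-\alpha_n\|x_{n+1}-v\|^2$. That term supplies the factor $1-t$ in (3.6) and the exact constant in Step 4. The means $M_n$ are the ones obtained by iterating (3.4), which is why $f$ is defined through them.

Apart from its first sentence and its last paragraph, the proof does not use the form of $S$ and $G$. It therefore also gives the following.

**Corollary 3.2.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and 2-uniformly smooth Banach space. Let $S,G:C\to C$ be nonexpansive with $F:=F(S)\cap F(G)\neq\emptyset$. Under* (C1)–(C3) *and* (C4′), *the sequence defined by $x_1=u\in C$ and* (3.1) *converges strongly to $Q_Fu$, where $Q_F$ is the unique sunny nonexpansive retraction of $C$ onto $F$.*

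## 4. Applications

As in [8], the case $C=E$ leads to zeros of accretive mappings.

**Theorem 4.1.** *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$. Let $A:E\to E$ be $\alpha$-inverse-strongly accretive and $0<\lambda<\alpha/K^2$. Let $S:E\to E$ be nonexpansive with $F:=F(S)\cap A^{-1}(0)\ne\emptyset$. Under* (C1)–(C3) *and* (C4′), *the sequence*

$$x_1=u\in E,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)(I-\lambda A)^2x_n]$$

*converges strongly to $Q_Fu$, where $Q_F$ is the sunny nonexpansive retraction of $E$ onto $F$.*

*Proof.* The mapping $G=(I-\lambda A)^2$ is nonexpansive and fixes each zero of $A$. Conversely, let $Gx=x$ and choose $v\in A^{-1}(0)$. By (2.3),

$$\|x-v\|^2\le\|(I-\lambda A)x-v\|^2\le\|x-v\|^2-2\lambda(\alpha-K^2\lambda)\|Ax\|^2,$$

so $Ax=0$. Hence $F(G)=A^{-1}(0)$, and Corollary 3.2 applies. $\square$

**Remark 4.1.** Taking for $S$ the mapping $(1-a)I+aT$, or a resolvent of an $m$-accretive operator, we recover [8, Theorems 4.1 and 4.2] for step sizes below the upper endpoint. The endpoint is allowed in those two statements, but it has to be excluded. Indeed, for $E=\mathbb R$, $K^2=1/2$, $A=S=I$, $\alpha=1$ and $\lambda=2$, we have $x_n=u$ for all $n$, whereas $F=\{0\}$. This does not affect Theorems 1.1 and 3.1, which include the endpoints for $\lambda$ and $\mu$.
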